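\documentclass[10pt,reqno]{amsart}
\usepackage{amsmath,amssymb,enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\renewcommand{\O}{\Omega}
\newcommand{\disc}{\mathcal D}
\newcommand{\Uad}{\mathcal U_{\rm ad}}
\newcommand{\Uadh}{\mathcal U_{{\rm ad},h}}
\newcommand{\Rad}{\mathcal R_{\rm ad}}
\newcommand{\bq}{\mathbf q}
\newcommand{\bk}{\mathbf k}
\newcommand{\bm}{\mathbf m}
\newcommand{\Av}{\mathbb E_r}
\newcommand{\wto}{\rightharpoonup}
\newcommand{\dd}{\,{\rm d}}
\DeclareMathOperator{\dv}{div}

\begin{document}

\title[Optimal wells for miscible displacement]{Optimal distributed wells for miscible displacement with velocity-independent diffusion: existence without convexity and convergence of gradient schemes}
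\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study the control of incompressible miscible displacement by a distributed well rate with finite pointwise bounds and zero average. The sign of the rate decides where fluid is injected and where it is produced. As a result the cost is in general not weakly lower semi-continuous, and minimising sequences might break up into infinitely fine patterns of injectors and producers. We prove that they never do, provided that pumping has a positive quadratic or linear cost. Optimal controls therefore exist, and they obey a projection formula with two branches when the cost has a quadratic part. For every sequence of gradient discretisations with the usual four properties, the optimal values converge and the discrete global minimisers converge, up to subsequences, to optimal controls. The convergence of the controls is strong when the cost has a quadratic part, and weak otherwise. The results hold on Lipschitz domains in dimensions two and three, for any viscosity ratio, with bounded measurable porosity, permeability and diffusion tensor. The diffusion tensor must not depend on the velocity. Without a pumping cost, existence can fail.
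\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

Let $\O\subset\R^d$ be a reservoir, $T>0$ and $Q=\O\times(0,T)$. This article concerns the following control problem for the displacement of one incompressible fluid by another:
\begin{subequations}\label{model}
\begin{align}
&\min_{u\in\Uad}J(u)\quad\text{subject to}\\
&\quad \dv v=u,\qquad v=-\mu(s)^{-1}A\nabla y\quad\text{in }Q,\label{model.p}\\
&\quad \Phi\,\partial_ts-\dv(D\nabla s-sv)+u^-s=0\quad\text{in }Q,\label{model.s}\\
&\quad v\cdot\mathbf n=D\nabla s\cdot\mathbf n=0\ \text{ on }\partial\O,\qquad \int_\O y\dd x=0,\qquad s(\cdot,0)=s_0.
\end{align}
\end{subequations}
The unknowns are the pressure $y$, the Darcy velocity $v$ and the volume fraction $s$ of the resident fluid. The data $\Phi$, $A$, $D$ and $\mu$ are the porosity, permeability, diffusion tensor and viscosity. The control is the well rate $u$. Pure solvent is injected at the rate $u^+=\max(u,0)$, and the mixture is produced at the rate $u^-=\max(-u,0)$. In terms of the solvent concentration $c=1-s$, equation \eqref{model.s} takes the familiar form $\Phi\partial_tc-\dv(D\nabla c-cv)+u^-c=u^+$ of \cite{Pea}. The pressure solves a pure Neumann problem, so admissible controls have zero average:
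\[
\Uad=\Big\{u\in L^2(Q)\,:\,a\le u\le b,\quad \int_\O u(x,t)\dd x=0\ \text{ for a.e. }t\Big\}.
\]
The cost is
\begin{equation}\label{cost}
J(u)=\int_Qj(x,t,s)+\int_\O\Phi g\,s(T)+\int_Q\ell(u),\qquad \ell(u)=\frac\alpha2u^2+\nu|u|.
\end{equation}
This includes Tikhonov-regularised tracking, for $j=\frac12(s-s_d)^2$ and $\alpha>0$. It also includes the economic objective ``unrecovered oil plus pumping expenses'', for $j=0$, $g=1$, $\alpha=0$ and $\nu>0$. The following assumptions are in force unless stated otherwise.
\begin{enumerate}[label=\textbf{(A\arabic*)}]
\item $\O$ is a bounded connected Lipschitz domain and $d\in\{2,3\}$. The function $\Phi$ and the symmetric matrices $A$ and $D$ depend on $x$ only, and are measurable, bounded and uniformly positive. The viscosity $\mu\in C^2([0,1])$ is positive, and $s_0:\O\to[0,1]$ is measurable.
\item $j:Q\times\R\to\R$ is measurable in $(x,t)$ and $C^1$ in $s$, with $\partial_sj$ uniformly Lipschitz continuous in $s$. Moreover $j(\cdot,0)\in L^1(Q)$, $\partial_sj(\cdot,0)\in L^2(Q)$ and $g\in L^2(\O)$.
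\item $-\infty<a<0<b<\infty$, $\alpha\ge0$, $\nu\ge0$ and $\alpha+\nu>0$.
\end{enumerate}

Droniou, Nataraj and Shylaja \cite{DNS} analysed the gradient discretisation method (GDM) for the control of a linear pure Neumann problem, with pointwise bounds and a zero average constraint. They named the wells of miscible displacement as a motivating application. Coupling their admissible set to the transport equation raises a difficulty that the linear problem does not have. A control that oscillates rapidly between $a$ and $b$ may tend weakly to zero while it keeps flushing the reservoir. Hence $J$ need not be weakly lower semi-continuous, even if $\alpha>0$ (Section \ref{sec:ex}). The direct method does not give a minimiser, and one could expect discrete optimal controls to form ever finer checkerboards. Under (A1)--(A3), we
\begin{itemize}
\item prove that no minimiser of the relaxed problem injects and produces at the same place and time (Theorem \ref{th:seg});
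\item deduce that \eqref{model} has a solution, and that minimising sequences are relatively compact in $L^2(Q)$ if $\alpha>0$ (Theorem \ref{th:exist});
\item obtain a pointwise minimum principle, which takes the place of the projection formula of \cite{DNS};
\item prove that, for a gradient scheme, the optimal values converge and the global minimisers converge up to subsequences, strongly if $\alpha>0$ (Theorem \ref{th:conv}). This needs no regularity of the solution, no discrete maximum principle and no relation between the time step and the mesh size.
\end{itemize}
We do not treat point wells or velocity-dependent mechanical dispersion, and we do not prove rates of convergence.

For given wells, weak solutions of the miscible displacement model were constructed in \cite{CE,FG,Feng}. Convergence of gradient schemes along subsequences was proved in \cite{DEPT}. These results allow $D$ to depend on $v$. In that generality, uniqueness of weak solutions is listed as open in \cite{DT}. For $D=D(x)$ we prove uniqueness, together with a maximum-norm stability estimate that our main argument requires. The use of De Giorgi estimates for this purpose has a precedent in the thermistor problem \cite{YL}. On the control side, \cite{SY} optimises the rates of prescribed wells, \cite{KRS} gives error estimates for the control of a time-dependent rate in a related immiscible model, and \cite{LWZ} applies a miscible flow model to optimal control. We know of no earlier existence or convergence theorem for \eqref{model}, where the optimiser chooses both the location and the type of the wells.

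Proving existence by showing that a relaxed solution is an ordinary control is a classical strategy \cite{Rou}. Testing second-order optimality with highly oscillating perturbations is an idea of Mazari, Nadin and Privat \cite{MNP}, extended to parabolic equations by Mazari \cite{Maz}; see also \cite{NY}. These works prove bang-bang properties for bilinear control of scalar equations, and the sign of the adjoint state comes from the maximum principle. No such principle is available for the adjoint of \eqref{model}. We obtain the sign from the optimality conditions, on exactly the set where it is needed. We also construct perturbations that respect the zero average constraint and are compatible with measurable coefficients.

Section \ref{sec:gdm} presents the scheme and the results on the state equation. Section \ref{sec:main} states and discusses the main theorems. Section \ref{sec:ex} contains two explicit examples. The proofs are gathered in the appendix, Section \ref{sec:app}.

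\medskip

We end this introduction with the weak forms of the state and adjoint equations. We write $(\cdot,\cdot)$ and $\|\cdot\|$ for the inner product and norm of $L^2(\O)$, and $\|\cdot\|_Q$ for the norm of $L^2(Q)$. The space $H^1_\star(\O)$ consists of the functions in $H^1(\O)$ with zero average, and $P_{[\lambda_1,\lambda_2]}$ is the projection of $\R$ onto $[\lambda_1,\lambda_2]$. We set
\[
\mathcal W=\{s\in L^2(0,T;H^1(\O)):\Phi\partial_ts\in L^2(0,T;H^1(\O)')\}\subset C([0,T];L^2(\O)).
\]
Let $\mathcal S$ be the set of pairs $q=(q^I,q^P)$ of measurable functions on $Q$ such that $0\le q^I\le b$, $0\le q^P\le-a$ and $\int_\O(q^I-q^P)\dd x=0$ for a.e.\ $t$. A \emph{state} of $q$ consists of $s\in\mathcal W$ with $0\le s\le1$ and $s(0)=s_0$, of $y\in L^\infty(0,T;H^1_\star(\O))$, and of $v=-\mu(s)^{-1}A\nabla y$. For a.e.\ $t$ and all $\varphi\in H^1(\O)$, they must satisfy
\begin{subequations}\label{state}
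\begin{align}
&-(v,\nabla\varphi)=(q^I-q^P,\varphi),\label{state.p}\\
&\langle\Phi\partial_ts,\varphi\rangle+(D\nabla s-sv,\nabla\varphi)+(q^Ps,\varphi)=0.\label{state.s}
\end{align}
\end{subequations}
The state of $u\in\Uad$ is that of $(u^+,u^-)$.

Given a state, a time $t$ and $p\in H^1(\O)$, define the adjoint pressure $z=z[p]\in H^1_\star(\O)$ and the adjoint velocity $\tilde v=\tilde v[p]$ by
\begin{equation}\label{adj.p}
\tilde v=\mu(s)^{-1}A(s\nabla p-\nabla z),\qquad(\tilde v,\nabla\varphi)=0\quad\forall\varphi\in H^1(\O).
\end{equation}
Set
\[
\mathfrak b(\varphi,p)=(D\nabla\varphi-\varphi v,\nabla p)+(\mu'(s)\varphi A^{-1}v,\tilde v[p])+(q^P\varphi,p).
\]
The \emph{adjoint state} is the function $p\in\mathcal W$ such that
\begin{equation}\label{adj.s}
-\langle\Phi\partial_tp,\varphi\rangle+\mathfrak b(\varphi,p)=(\partial_sj(\cdot,s),\varphi)\quad\forall\varphi\in H^1(\O),\qquad p(T)=g.
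\end{equation}
Lemma \ref{lem:exp} shows that it exists and is unique.

\section{GDM for the state equation}\label{sec:gdm}

\subsection{Gradient discretisation and gradient scheme}

We use the gradient discretisations of \cite[Definition 2.1]{DNS}, together with a time grid.

\begin{definition}\label{def:gd}
A gradient discretisation $\disc$ consists of a finite-dimensional space $X_\disc$, linear maps $\Pi_\disc:X_\disc\to L^2(\O)$ and $\nabla_\disc:X_\disc\to L^2(\O)^d$, times $0=t^0<\dots<t^N=T$, and an initial vector $s^0\in X_\disc$. We require that
\[
\|\chi\|_\disc^2=\|\nabla_\disc\chi\|^2+\Big|\frac1{|\O|}\int_\O\Pi_\disc\chi\Big|^2
\]
defines a norm, and that some $1_\disc\in X_\disc$ satisfies $\Pi_\disc1_\disc=1$ and $\nabla_\disc1_\disc=0$.
\end{definition}

A sequence $(\disc_m)$ is called \emph{admissible} if it has the four standard properties of \cite{GDM}. We abbreviate the index $\disc_m$ to $m$.
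\begin{enumerate}[label=\textbf{(P\arabic*)}]
\item \emph{Coercivity.} $\|\Pi_m\chi\|\le C\|\chi\|_m$ for all $\chi\in X_m$, with $C$ independent of $m$.
\item \emph{Consistency.} For each $\varphi\in H^1(\O)$ there are $\chi_m\in X_m$ with $\Pi_m\chi_m\to\varphi$ and $\nabla_m\chi_m\to\nabla\varphi$ in $L^2$. Moreover $\Pi_ms^0_m\to s_0$ in $L^2(\O)$, and the largest time step $\delta t_m$ tends to $0$.
\item \emph{Limit-conformity.} If $F\in H({\rm div};\O)$ has zero normal trace, then the supremum of $|(\nabla_m\chi,F)+(\Pi_m\chi,\dv F)|$ over $\|\chi\|_m\le1$ tends to $0$.
\item \emph{Compactness.} If $\|\chi_m\|_m$ is bounded, then $(\Pi_m\chi_m)$ is relatively compact in $L^2(\O)$.
\end{enumerate}

Let $q\in\mathcal S$, and let $q^{n+1}$ be its time average over $(t^n,t^{n+1})$. Given $s^n$, put $\sigma^n=P_{[0,1]}(\Pi_\disc s^n)$. The gradient scheme seeks $y^{n+1},s^{n+1}\in X_\disc$, with $\int_\O\Pi_\disc y^{n+1}=0$, such that for all $\chi\in X_\disc$
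\begin{subequations}\label{gs}
\begin{align}
&v^{n+1}=-\mu(\sigma^n)^{-1}A\nabla_\disc y^{n+1},\qquad -(v^{n+1},\nabla_\disc\chi)=(q^{I,n+1}-q^{P,n+1},\Pi_\disc\chi),\label{gs.p}\\
&\Big(\Phi\,\frac{\Pi_\disc(s^{n+1}-s^n)}{t^{n+1}-t^n},\Pi_\disc\chi\Big)+(D\nabla_\disc s^{n+1}-\sigma^nv^{n+1},\nabla_\disc\chi)\notag\\
&\hspace{55mm}+(q^{P,n+1}\sigma^n,\Pi_\disc\chi)=0.\label{gs.s}
\end{align}
\end{subequations}
This is a linearly implicit variant of the scheme of \cite{DEPT}, from which we take the truncation. Each step consists of two symmetric positive definite linear problems. The solution is therefore unique and depends continuously on $q$. We denote by $s_\disc$, $y_\disc$, $v_\disc$ and $\sigma_\disc$ the functions of time equal to $s^{n+1}$, $y^{n+1}$, $v^{n+1}$ and $\sigma^n$ on $(t^n,t^{n+1}]$.

\subsection{Examples of gradient discretisations}\label{sec:egs}

On regular families of meshes of a polytope, the spatial parts of (P1)--(P4) hold for conforming and non-conforming $\mathbb P_1$ elements, with or without mass lumping, and for hybrid mimetic mixed schemes \cite{GDM}. On any Lipschitz domain, they also hold for the Galerkin spaces spanned by the first $m$ Neumann eigenfunctions of the Laplacian.

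\subsection{Stability and convergence for the state equation}

For $h\in L^\infty(Q)$, let $|h|_*$ be the infimum of $\|F\|_{L^\infty(Q)}+\|f\|_{L^\infty(Q)}$ over all representations
\[
(h,\varphi)=(F,\nabla\varphi)+(f,\varphi)\qquad\text{for all }\varphi\in H^1(\O)\text{ and a.e. }t.
\]
Thus $|h|_*\le\|h\|_{L^\infty(Q)}$, and $|h|_*$ is much smaller for suitably oscillating functions. From now on, $X\lesssim Y$ means $X\le CY$ with $C$ depending only on $T$ and the data in (A1)--(A3).

\begin{proposition}[Well-posedness]\label{prop:stab}
Each $q\in\mathcal S$ has exactly one state. If $q$ and $q+k$ belong to $\mathcal S$, with volume fractions $s$, $s+e$ and velocities $v$, $v+w$, then
\begin{equation}\label{stab}
\|e\|_{L^\infty(Q)}+\|e\|_{\mathcal W}+\|w\|_{L^\infty(0,T;L^2(\O))}\lesssim|k^I-k^P|_*+|s\,k^P|_*.
\end{equation}
\end{proposition}

\begin{proposition}[Convergence for weakly convergent wells]\label{prop:conv}
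Let $(\disc_m)$ be admissible, and let $q_m\in\mathcal S$ tend to $q$ weakly-$*$ in $L^\infty(Q)^2$. Let $(s_m,y_m,v_m)$ solve \eqref{gs} for $\disc_m$ and $q_m$, and let $(s,y,v)$ be the state of $q$. Then $\Pi_ms_m\to s$ in $L^2(Q)$, and
\begin{equation}\label{weakcv}
\Pi_ms_m(T)\wto s(T)\ \text{ in }L^2(\O),\qquad\nabla_ms_m\wto\nabla s,\quad v_m\wto v\ \text{ in }L^2(Q)^d.
\end{equation}
The same conclusions hold for the exact states of $q_m$. If $q_m\to q$ in $L^2(Q)^2$, the convergences \eqref{weakcv} of the discrete solutions are strong.
\end{proposition}

\section{GDM for the control problem and main results}\label{sec:main}

\subsection{The discrete and relaxed problems}

Let $\mathcal T$ be a finite partition of $\O$ into sets of positive measure and diameter at most $h$. Let $\Uadh$ be the set of controls in $\Uad$ that are constant on each $K\times(t^n,t^{n+1})$, $K\in\mathcal T$. For $u\in\Uadh$, define $J_\disc(u)$ by \eqref{cost} with $\Pi_\disc s_\disc$ in place of $s$, where $s_\disc$ solves \eqref{gs} for $q=(u^+,u^-)$. The discrete problem is
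\begin{equation}\label{discrete}
\min_{u\in\Uadh}J_\disc(u).
\end{equation}
It has a solution, since $J_\disc$ is continuous and $\Uadh$ is compact.

To describe weak limits of controls, set
\[
\bm(u)=(u^+,u^-,\ell(u))\in\R^3,\qquad \mathcal C=\text{the convex hull of }\bm([a,b]).
\]
The set $\Rad$ of \emph{relaxed controls} consists of the measurable maps $\bq=(q^I,q^P,q^0):Q\to\mathcal C$ such that $(q^I,q^P)\in\mathcal S$. The relaxed cost is
\[
\mathcal J(\bq)=\int_Qj(x,t,s)+\int_\O\Phi g\,s(T)+\int_Qq^0,
\]
where $s$ is the state of $(q^I,q^P)$. Thus $J(u)=\mathcal J(\bm(u))$ for $u\in\Uad$. A relaxed control with $q^Iq^P>0$ represents an infinitely fine mixture of injectors and producers.

\subsection{Existence of optimal wells}

\begin{theorem}[Segregation of injectors and producers]\label{th:seg}
Assume {\rm(A1)--(A3)}. Let $\bar\bq$ be a minimiser of $\mathcal J$ on $\Rad$, or only a local minimiser for the $L^\infty(Q)^3$ norm. Then $\bar q^I\bar q^P=0$ a.e.\ in $Q$, and $\bar\bq=\bm(\bar u)$ for some $\bar u\in\Uad$.
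\end{theorem}

\begin{theorem}[Existence, compactness and optimality condition]\label{th:exist}
Assume {\rm(A1)--(A3)}.
\begin{enumerate}[label={\rm(\roman*)}]
\item Problem \eqref{model} has a solution, and $\min_{\Uad}J=\min_{\Rad}\mathcal J$.
\item Every minimising sequence $(u_n)$ has a subsequence along which $u_n^\pm\wto\bar u^\pm$ weakly-$*$ in $L^\infty(Q)$, for some solution $\bar u$. If $\alpha>0$, then $u_n\to\bar u$ in $L^2(Q)$ along this subsequence.
\item Let $\bar u$ be a solution, with state $s$, adjoint state $p$ and adjoint pressure $z$. There is a measurable $\lambda:(0,T)\to\R$ such that, a.e.\ in $Q$, the value $\bar u(x,t)$ minimises over $[a,b]$ the function
\begin{equation}\label{ham}
H(u)=\ell(u)-(z+\lambda)\,u-ps\,u^-.
\end{equation}
\end{enumerate}
\end{theorem}

\subsection{Convergence of the discrete optimal controls}

\begin{theorem}[Convergence of the GDM]\label{th:conv}
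Assume {\rm(A1)--(A3)}. Let $(\disc_m)$ be admissible, let $(\mathcal T_m)$ be partitions with $h_m\to0$, and let $u_m$ be a global minimiser of the corresponding problem \eqref{discrete}. Then $J_{\disc_m}(u_m)\to\min_{\Uad}J$.

Moreover, every subsequence has a further subsequence along which, for some solution $\bar u$ of \eqref{model} with state $(s,y,v)$,
\[
u_m^\pm\wto\bar u^\pm\ \text{ weakly-$*$ in }L^\infty(Q),\qquad\Pi_ms_m\to s\ \text{ in }L^2(Q).
\]
If $\alpha>0$, then in addition $u_m\to\bar u$, $v_m\to v$ and $\nabla_ms_m\to\nabla s$ strongly in $L^2(Q)$.
\end{theorem}

Checkerboards thus disappear in the limit even when $\alpha=0$: the volume $\int_{\{\bar u\le0\}}u_m^+$ injected outside the optimal injection region tends to zero, and so does $\int_{\{\bar u\ge0\}}u_m^-$.

\subsection{Discussion}

Theorem \ref{th:seg} rests on the following mechanism. Suppose that injectors and producers are mixed on a set of positive measure. Separate them partially into stripes of period $r$. This can be done with no change in the cost at first order. The resident fraction then drops near the injectors and rises near the producers, so more resident fluid is produced. The gain has order $r^2$, and every other effect is $o(r^2)$; see \eqref{gain}. The gain has the sign of $ps$. But paying for simultaneous injection and production can be optimal only where $ps>0$. A finite spacing is therefore always better than an infinitely fine one.

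\begin{remark}[Projection formula]
If $\alpha>0$, the minimisers of $H$ on $[0,b]$ and on $[a,0]$ are $\beta$ and $-\beta'$, where
\begin{equation}\label{branches}
\beta=P_{[0,b]}\Big(\frac{z+\lambda-\nu}{\alpha}\Big),\qquad\beta'=P_{[0,-a]}\Big(\frac{ps-z-\lambda-\nu}{\alpha}\Big).
\end{equation}
The optimal control takes a branch with the smaller value of $H$. The function $\lambda(t)$ plays the role of the additive constant in the projection formula of \cite{DNS}.

Unlike that formula, \eqref{branches} can force jumps. If $a=-b$, then $|\bar u|\ge\min\big(b,(ps/2-\nu)/\alpha\big)$. Suppose that $ps-2\nu$ has a positive lower bound on $\O$ at a time $t$ at which the minimum principle holds. Then $\bar u(\cdot,t)$ takes both signs and omits a neighbourhood of $0$, so it is not in $H^1(\O)$. The $H^1$ regularity behind first-order error estimates for linear problems cannot be taken for granted here.
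\end{remark}

\section{Examples}\label{sec:ex}

Take $\O=(0,1)^d$, $\Phi=1$, $s_0=1$, $a=-1$ and $b=1$, with arbitrary $A$, $D$ and $\mu$. The controls $u_n={\rm sign}\cos(2\pi nx_1)$ are admissible and satisfy $u_n\wto0$ and $u_n^\pm\wto\frac12$. The state of $(\frac12,\frac12)$ is $v=0$, $s=e^{-t/2}$. By Proposition \ref{prop:conv}, the states of $u_n$ converge to it. The state of the weak limit $u=0$ is $s=1$.

\subsection{Example 1: the cost is not weakly lower semi-continuous}

Let $j=0$ and $g=1$. Then $J(u_n)\to e^{-T/2}+T\ell(1)$, while $J(0)=1$. Weak lower semi-continuity fails whenever $0<T\ell(1)<1-e^{-T/2}$. Theorems \ref{th:exist} and \ref{th:conv} apply nonetheless.

\subsection{Example 2: a pumping cost is needed}

Let $\alpha=\nu=0$, $g=0$ and $j=\frac12(s-e^{-t/2})^2$. Then $J(u_n)\to0$, so the infimum is $0$. If it were attained at $u$, then $s=e^{-t/2}$, and \eqref{state} would give $-\frac12+u+u^-=0$. This means $u^+=\frac12$, hence $u=\frac12$ a.e., which violates the zero average constraint. So the condition $\alpha+\nu>0$ cannot be dropped.

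\section{Appendix}\label{sec:app}

\subsection{Linear estimates}

For $\gamma\in(0,1)$, define the Morrey norm
\[
\|F\|_M=\sup_{x\in\overline\O,\ \rho>0}\rho^{1-\gamma-d/2}\|F\|_{L^2(\O\cap B(x,\rho))}.
\]
It satisfies $\|F\|\lesssim\|F\|_M\lesssim\|F\|_{L^\infty(\O)}$. We use two known results.

\smallskip
\textbf{(E)} \emph{De Giorgi--Campanato estimate} \cite{GR}. Let $B$ be a measurable symmetric matrix field with eigenvalues in $[\Lambda^{-1},\Lambda]$. There are $\gamma\in(0,1)$ and $C$, depending only on $\O$ and $\Lambda$, such that the following holds. If $\psi\in H^1_\star(\O)$ and $(B\nabla\psi,\nabla\varphi)=(F,\nabla\varphi)+(f,\varphi)$ for all $\varphi\in H^1(\O)$, then
\[
\|\nabla\psi\|_M+\|\psi\|_{C^{0,\gamma}(\overline\O)}\le C\big(\|F\|_M+\|f\|_{L^\infty(\O)}\big).
\]
We fix $\Lambda$, and thus $\gamma$, so that this covers $B=D$ and $B=A/\mu(\sigma)$ for all measurable $\sigma:\O\to[0,1]$.

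\smallskip
\textbf{(K)} \emph{Heat kernel bound.} Let $L=-\Phi^{-1}\dv(D\nabla\,\cdot)$ with Neumann conditions, which is self-adjoint on $L^2(\O,\Phi\dd x)$. The kernel $K_t$ of $e^{-tL}$ is non-negative and has mass one for $\Phi\dd x$. For $0<t\le T$,
\[
K_t(x,x')+t\,|\partial_tK_t(x,x')|\le Ct^{-d/2}e^{-|x-x'|^2/(Ct)}.
\]
The bound on $K_t$ follows from the Nash inequality on $\O$ \cite{CKS}, and it implies the bound on $\partial_tK_t$ \cite{Dav}.

\smallskip
The first part of the next lemma is a standard trace inequality. We include its short proof.

\begin{lemma}\label{lem:lin}
\begin{enumerate}[label={\rm(\roman*)}]
\item For $\varphi\in H^1(\O)$ and $0<\rho\le1$,
\begin{equation}\label{mult}
\|\varphi F\|\lesssim\|F\|_M\big(\rho^\gamma\|\varphi\|_{H^1(\O)}+\rho^{\gamma-1}\|\varphi\|\big).
\end{equation}
\item Let $e\in\mathcal W$ satisfy $e(0)=0$ and
\[
\langle\Phi\partial_te,\varphi\rangle+(D\nabla e,\nabla\varphi)=(F,\nabla\varphi)+(f,\varphi)\qquad\forall\varphi\in H^1(\O),
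\]
where $\|F(t)\|_M$ and $\|f(t)\|_{L^\infty(\O)}$ are bounded in $t$. Then
\begin{equation}\label{heat}
\|e(t)\|_{L^\infty(\O)}\lesssim\int_0^t(t-\tau)^{\frac\gamma2-1}\big(\|F(\tau)\|_M+\|f(\tau)\|_{L^\infty(\O)}\big)\dd\tau.
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Extend $\varphi$ to $\R^d$ by an operator that is bounded on both $L^2$ and $H^1$. Let $\varphi_i$ be its piecewise average on the grid of cubes of side $\rho_i=2^{-i}\rho$. If $h$ is constant on these cubes, summing over the cubes gives $\|hF\|\lesssim\rho_i^{\gamma-1}\|F\|_M\|h\|_{L^2(\R^d)}$. Apply this to each term of $\varphi=\varphi_0+\sum_{i\ge1}(\varphi_i-\varphi_{i-1})$. Poincar\'e's inequality gives $\|\varphi_i-\varphi_{i-1}\|_{L^2(\R^d)}\lesssim\rho_i\|\varphi\|_{H^1(\O)}$, and \eqref{mult} follows by summation.

(ii) Let $\psi(\tau)\in H^1_\star(\O)$ solve $(D\nabla\psi,\nabla\varphi)=(F(\tau),\nabla\varphi)$. Testing with the eigenfunctions of $L$ shows that
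\[
e(t)=\int_0^t\Big(Le^{-(t-\tau)L}\psi(\tau)+e^{-(t-\tau)L}\big(f(\tau)/\Phi\big)\Big)\dd\tau.
\]
Since $\partial_tK_t$ has mass zero, (K) and (E) give
\[
|Le^{-tL}\psi(x)|=\Big|\int_\O\partial_tK_t(x,x')\big(\psi(x')-\psi(x)\big)\Phi(x')\dd x'\Big|\lesssim t^{\frac\gamma2-1}\|F\|_M .
\]
Finally, $e^{-tL}$ is a contraction on $L^\infty(\O)$.
\end{proof}

\subsection{The state equation}

\begin{proof}[Proof of Proposition \ref{prop:stab}]
Existence is obtained in the next proof. Consider any states of $q$ and $q+k$, and let $\pi$ be the difference of their pressures. By (E),
\begin{equation}\label{v.morrey}
\|v(t)\|_M\lesssim1\qquad\text{for a.e. }t.
\end{equation}
Subtracting the equations gives, for all $\varphi\in H^1(\O)$,
\begin{subequations}\label{diff}
\begin{align}
&w=-\mu(s+e)^{-1}A\nabla\pi+\Big(\frac{\mu(s)}{\mu(s+e)}-1\Big)v,\qquad-(w,\nabla\varphi)=(k^I-k^P,\varphi),\label{diff.p}\\
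&\langle\Phi\partial_te,\varphi\rangle+\big(D\nabla e-ev-(s+e)w,\nabla\varphi\big)+\big((q^P+k^P)e+sk^P,\varphi\big)=0.\label{diff.s}
\end{align}
\end{subequations}
Let $\delta_*$ be any number larger than the right-hand side of \eqref{stab}. Applying (E) to $\pi$ and using \eqref{v.morrey},
\begin{equation}\label{w.morrey}
\|w(t)\|_M\lesssim\|e(t)\|_{L^\infty(\O)}+\delta_*.
\end{equation}
Since $0\le s+e\le1$, estimate \eqref{heat} applied to \eqref{diff.s} yields
\[
\|e(t)\|_{L^\infty(\O)}\lesssim\int_0^t(t-\tau)^{\frac\gamma2-1}\big(\|e(\tau)\|_{L^\infty(\O)}+\delta_*\big)\dd\tau.
\]
We know that $|e|\le1$, so the singular Gronwall lemma \cite[Lemma 7.1.1]{Hen} gives $\|e\|_{L^\infty(Q)}\lesssim\delta_*$. The bound on $w$ follows from \eqref{w.morrey}, and the bound in $\mathcal W$ from the energy estimate for \eqref{diff.s}. Taking $k=0$ proves uniqueness.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:conv}]
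Constants in this proof do not depend on $m$. We write $\|\cdot\|_\Phi$ for the norm of $L^2(\O,\Phi\dd x)$.

\textbf{Step 1}: estimates.
Taking $\chi=y^{n+1}$ in \eqref{gs.p} and using (P1) bounds $\|y^{n+1}\|_m$ and $\|v^{n+1}\|$. Taking $\chi=s^{n+1}$ in \eqref{gs.s} and summing gives, for each $n$,
\begin{multline}\label{energy}
\frac12\|\Pi_ms^n\|_\Phi^2+\frac12\sum_{i<n}\|\Pi_m(s^{i+1}-s^i)\|_\Phi^2+\int_0^{t^n}(D\nabla_ms_m,\nabla_ms_m)\\
=\frac12\|\Pi_ms^0\|_\Phi^2+\int_0^{t^n}\big[(\sigma_mv_m,\nabla_ms_m)-(\tilde q^P_m\sigma_m,\Pi_ms_m)\big].
\end{multline}
Here $\tilde q_m$ is the piecewise time average of $q_m$. It converges to $q$ weakly-$*$, and strongly if $q_m$ does. Since $0\le\sigma_m\le1$, Young's inequality shows that all the terms on the left are bounded. In particular $\|\sigma_m-P_{[0,1]}(\Pi_ms_m)\|_Q^2\le C\delta t_m$.

\textbf{Step 2}: compactness.
Let $\varphi\in H^1(\O)$, with $\chi_m$ as in (P2). Summing \eqref{gs.s} gives
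\[
\big|\big(\Phi\Pi_m(s_m(t)-s_m(t')),\varphi\big)\big|\le C_\varphi\big(|t-t'|+\delta t_m\big)^{1/2}+C\|\varphi-\Pi_m\chi_m\|.
\]
The Arzel\`a--Ascoli argument provides a subsequence along which $\Pi_ms_m(t)\wto s(t)$ in $L^2(\O)$, uniformly in $t$.

By (P4), the set $\bigcup_m\{\Pi_m\chi:\|\chi\|_m\le1\}$ is relatively compact in $L^2(\O)$. For each $\varepsilon>0$ there is thus a finite-rank orthogonal projection $R_\varepsilon$ such that $\|(I-R_\varepsilon)\Pi_m\chi\|\le\varepsilon\|\chi\|_m$ for all $m$ and $\chi$. We have $R_\varepsilon\Pi_ms_m\to R_\varepsilon s$ in $L^2(Q)$, and $\int_0^T\|s_m\|_m^2\dd t$ is bounded. Hence $\Pi_ms_m\to s$ and $\sigma_m\to\sigma:=P_{[0,1]}(s)$ in $L^2(Q)$.

\textbf{Step 3}: passage to the limit.
By (P3), along a further subsequence, $\nabla_ms_m\wto\nabla s$, $\Pi_my_m\wto y$ and $\nabla_my_m\wto\nabla y$, with $y\in L^\infty(0,T;H^1_\star(\O))$. Since $\sigma_m$ is bounded and converges strongly, we get $v_m\wto v=-\mu(\sigma)^{-1}A\nabla y$, $\sigma_mv_m\wto\sigma v$ and $\tilde q^P_m\sigma_m\wto q^P\sigma$. Test \eqref{gs} with $\chi_m$, integrate over $(0,t)$ and let $m\to\infty$. We obtain \eqref{state.p}, $s\in\mathcal W$, $s(0)=s_0$ and
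\[
\langle\Phi\partial_ts,\varphi\rangle+(D\nabla s-\sigma v,\nabla\varphi)+(q^P\sigma,\varphi)=0.
\]
For $\varphi=\min(s,0)$ the terms containing $\sigma$ vanish, so $s\ge0$. For $\varphi=(s-1)^+$ they add up to $(q^I,\varphi)\ge0$ by \eqref{state.p}, so $s\le1$. Therefore $\sigma=s$, and the limit is a state of $q$. By uniqueness, the whole sequence converges. With the Galerkin spaces of Section \ref{sec:egs} and $q_m=q$, this also proves that a state exists.

The exact states of $q_m$ are bounded in $\mathcal W\times L^\infty(0,T;H^1_\star(\O))$ by the energy estimates. The Aubin--Lions lemma replaces Step 2 for them, and the passage to the limit is the same.

\textbf{Step 4}: strong convergence.
If $q_m\to q$ in $L^2(Q)^2$, then
\[
\int_Q\frac{A\nabla_my_m\cdot\nabla_my_m}{\mu(\sigma_m)}=\int_Q(\tilde q_m^I-\tilde q_m^P)\Pi_my_m\to\int_Q(q^I-q^P)y=\int_Q\frac{A\nabla y\cdot\nabla y}{\mu(s)}.
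\]
Weak convergence and convergence of norms give $v_m\to v$ strongly. The right-hand side of \eqref{energy} at time $T$ then converges. By \eqref{state.s} with $\varphi=s$, its limit is $\frac12\|s(T)\|_\Phi^2+\int_QD\nabla s\cdot\nabla s$. This gives the strong convergence of $\Pi_ms_m(T)$ and $\nabla_ms_m$.
\end{proof}

\subsection{First-order conditions}

\begin{lemma}[Expansion of the cost]\label{lem:exp}
For each $\bq\in\Rad$, problem \eqref{adj.s} has a unique solution $p$. If also $\bq+\bk\in\Rad$, and $e$, $w$ are as in Proposition \ref{prop:stab}, then
\begin{equation}\label{expansion}
\mathcal J(\bq+\bk)-\mathcal J(\bq)=\int_Q\big(k^0-z(k^I-k^P)-ps\,k^P\big)-\int_Qk^Pp\,e+{\rm Rem},
\end{equation}
where
\begin{equation}\label{rem}
|{\rm Rem}|\lesssim\|e\|_Q^2+\big(\|w\|_Q+\|ev\|_Q\big)\,\big\|e\,(|\nabla p|+|\tilde v|)\big\|_Q.
\end{equation}
\end{lemma}

\begin{proof}
From \eqref{adj.p}, $\|\nabla z\|+\|\tilde v\|\lesssim\|\nabla p\|$. By \eqref{v.morrey} and \eqref{mult} with $\rho$ small, the form $\mathfrak b$ is bounded on $H^1(\O)$ and satisfies a G\aa rding inequality, uniformly in $t$. Lions' theorem gives existence and uniqueness of $p$.

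Taylor's formula turns the first relation in \eqref{diff.p} into
\begin{equation}\label{darcy.lin}
\mu(s)A^{-1}w+\mu'(s)eA^{-1}v+R=-\nabla\pi,\qquad|R|\lesssim|e|\,(|w|+|e||v|).
\end{equation}
We have $s\nabla p=\mu(s)A^{-1}\tilde v+\nabla z$, and $\tilde v$ is orthogonal to gradients. Hence
\[
(sw,\nabla p)=-\big(\mu'(s)eA^{-1}v+R,\tilde v\big)-(k^I-k^P,z).
\]
Taking $\varphi=p$ in \eqref{diff.s} therefore gives
\[
\langle\Phi\partial_te,p\rangle+\mathfrak b(e,p)=-(k^I-k^P,z)-\big(k^P(s+e),p\big)+(ew,\nabla p)-(R,\tilde v).
\]
By \eqref{adj.s}, the time integral of the left-hand side equals $\int_Q\partial_sj(\cdot,s)e+\int_\O\Phi g\,e(T)$. By (A2), this differs from the increment of the first two terms of $\mathcal J$ by $O(\|e\|_Q^2)$.
\end{proof}

\begin{lemma}[Minimum principle]\label{lem:min}
Let $\bar\bq$ be a local minimiser of $\mathcal J$ for the $L^\infty$ norm, with state $s$ and adjoint variables $p$, $z$. There is a measurable $\lambda:(0,T)\to\R$ such that, a.e.\ in $Q$, the point $\bar\bq(x,t)$ minimises over $\mathcal C$ the linear function
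\[
\mathcal H(\bq)=q^0-(z+\lambda)(q^I-q^P)-ps\,q^P.
\]
\end{lemma}

\begin{proof}
Write $H_\lambda$ for the function \eqref{ham}, and note that $\mathcal H(\bm(u))=H_\lambda(u)$. For a.e.\ $t$, the function
\[
\Gamma_t(\lambda)=\int_\O\min_{[a,b]}H_\lambda\dd x
\]
is concave and Lipschitz continuous. It tends to $-\infty$ as $|\lambda|\to\infty$, because $a<0<b$. Let $\lambda(t)$ be its smallest maximiser, which is measurable in $t$.

Let $u_{\min}(x,t)$ and $u_{\max}(x,t)$ be the smallest and largest minimisers of $H_{\lambda(t)}$. The left and right derivatives of $\Gamma_t$ at $\lambda(t)$ are $-\int_\O u_{\min}$ and $-\int_\O u_{\max}$. Hence $\int_\O u_{\min}\le0\le\int_\O u_{\max}$. We can therefore choose a measurable $\theta:(0,T)\to[0,1]$ such that
\[
\bq^*=\theta\,\bm(u_{\max})+(1-\theta)\,\bm(u_{\min})\in\Rad.
\]
By construction, $\bq^*$ minimises $\mathcal H$ over $\mathcal C$ at almost every point.

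Use \eqref{expansion} with $\bk=\varepsilon(\bq^*-\bar\bq)$. By \eqref{stab}, the last two terms are $O(\varepsilon^2)$. At each time, the terms containing $\lambda$ integrate to zero over $\O$. Letting $\varepsilon\to0^+$ gives
\[
\int_0^T\Big(\int_\O\big(\mathcal H(\bq^*)-\mathcal H(\bar\bq)\big)\dd x\Big)\dd t\ge0.
\]
The integrand is non-positive, so it vanishes a.e.
\end{proof}

\subsection{Stripes in a measurable set}

The next lemma constructs oscillations that are supported in an arbitrary set of positive measure and have exactly zero average at each time. We let $r\to0$ along the values $2^{-n}$, and write
\[
\phi_r=\cos(2\pi x_1/r),\qquad\psi_r=\frac1{2\pi}\sin(2\pi x_1/r).
\]

\begin{lemma}\label{lem:stripes}
Let $E\subset Q$ have positive measure. Let $\mathcal F$ be a finite family of bounded functions $\eta$ with $\partial_1\eta\in L^1(Q)$. There are a set $E'\subset E$ of positive measure and, for small $r$, functions $k_r$ such that:
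\begin{enumerate}[label={\rm(\roman*)}]
\item $|k_r|\le2$, $k_r=0$ outside $E'$, $\int_\O k_r\dd x=0$ for a.e.\ $t$, and $k_r\wto0$ in $L^2(Q)$;
\item for each $\eta\in\mathcal F$ there are functions $G_r^\eta$ and $f_r^\eta$, bounded in $L^\infty(Q)$ uniformly in $r$, such that for a.e.\ $t$
\[
(\eta k_r,\varphi)=-r\,(G^\eta_r,\partial_1\varphi)+r\,(f^\eta_r,\varphi)\qquad\forall\varphi\in H^1(\O);
\]
\item $f^\eta_r\to0$ and $G^\eta_r-\eta\,\mathbf 1_{E'}\psi_r\to0$ in $L^2(Q)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Choose a dyadic cube $C_0$, with closure in $\O$, such that $E$ meets $Q_0=C_0\times(0,T)$ in positive measure. We work in $Q_0$ and extend all functions by zero. Let $\Av$ denote averaging in the variable $x_1$ over the dyadic segments $I=[x_I,x_I+r)$. If $h\in L^1(Q_0)$, then $\Av h\to h$ a.e.\ and in $L^1$. For $N$ large, the set
\[
E'=\Big\{(x,t)\in E\cap Q_0\,:\,\sup_r\Av|\partial_1\eta|\le N\ \text{ for all }\eta\in\mathcal F\Big\}
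\]
therefore has positive measure. Define
\[
k_r=\mathbf 1_{E'}\Big(\phi_r-\frac{\Av(\mathbf 1_{E'}\phi_r)}{\Av\mathbf 1_{E'}}\Big),
\]
with $k_r=0$ on the segments where the denominator vanishes. Then $|k_r|\le2$ and $\Av k_r=0$. Since $\Av\phi_r=0$,
\begin{equation}\label{kr}
\|k_r-\mathbf 1_{E'}\phi_r\|_{L^1}=\|\Av(\mathbf 1_{E'}\phi_r)\|_{L^1}\le\|\mathbf 1_{E'}-\Av\mathbf 1_{E'}\|_{L^1}\to0.
\end{equation}
This proves (i).

On each segment $I$, set
\[
f_r^\eta=\frac1r\Av(\eta k_r),\qquad G^\eta_r(x_1)=\frac1r\int_{x_I}^{x_1}\big(\eta k_r-rf_r^\eta\big).
\]
The function $G_r^\eta$ vanishes at both ends of $I$, which gives the identity in (ii). If $I$ meets $E'$ in positive length, the oscillation of $\eta$ on $I$ is at most $rN$. Since $\Av k_r=0$, it follows that $|f^\eta_r|\le2N$ on $I$. On the other segments $f_r^\eta=G_r^\eta=0$. The uniform bounds follow.

It suffices to prove (iii) in $L^1$. Put $\tau=(x_1-x_I)/r$. On $I$,
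\[
\big|\eta-\eta(x_I)-r\tau\,\Av\partial_1\eta\big|\le r\,\Av|\partial_1\eta-\Av\partial_1\eta|,
\]
and so
\[
|f_r^\eta|\le N|\Av(\tau k_r)|+2\,\Av|\partial_1\eta-\Av\partial_1\eta|.
\]
The last term tends to $0$ in $L^1$. So does the first one. Indeed $\Av(\tau\phi_r)=\int_0^1\tau\cos(2\pi\tau)\dd\tau=0$, and $k_r-\phi_r\Av\mathbf 1_{E'}\to0$ in $L^1$ by \eqref{kr}.

Finally, $\eta k_r-rf_r^\eta-\Av(\eta\mathbf 1_{E'})\phi_r\to0$ in $L^1$. The operator $h\mapsto r^{-1}\int_{x_I}^{x_1}h$ is a contraction on $L^1$, and it maps $\Av(\eta\mathbf 1_{E'})\phi_r$ to $\Av(\eta\mathbf 1_{E'})\psi_r$. This gives the limit for $G_r^\eta$.
\end{proof}

\subsection{Proofs of the main results}

\begin{proof}[Proof of Theorem \ref{th:seg}]
Let $s$, $v$, $p$, $z$, $\tilde v$ and $\lambda$ be associated with $\bar\bq$, and set $E=\{\bar q^I\bar q^P>0\}$.

\textbf{Step 1}: structure of $\bar\bq$.
By Lemma \ref{lem:min}, $\bar\bq(x,t)$ is a convex combination of points $\bm(u)$, where $u$ minimises $H$.

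If $\alpha>0$, define $\beta$ and $\beta'$ by \eqref{branches}. The function $H$ is strictly convex on $[a,0]$ and on $[0,b]$, and both intervals contain $0$. So either $H$ has a single minimiser, or it has exactly the two minimisers $\beta>0$ and $-\beta'<0$. If $\alpha=0$, set $\beta=b$ and $\beta'=-a$. In this case $\mathcal C$ is the triangle with vertices $0$, $\bm(\beta)$ and $\bm(-\beta')$.

In both cases, $\bar\bq=\bm(\bar q^I-\bar q^P)$ outside $E$. On $E$, both $\beta>0$ and $-\beta'<0$ minimise $H$, and
\begin{equation}\label{bary}
\bar\bq=\frac{\bar q^I}{\beta}\,\bm(\beta)+\frac{\bar q^P}{\beta'}\,\bm(-\beta'),\qquad\frac{\bar q^I}{\beta}+\frac{\bar q^P}{\beta'}\le1.
\end{equation}
The inequalities $H(\beta)\le H(0)=0$ and $H(-\beta')\le0$ read $z+\lambda\ge\ell(\beta)/\beta$ and $ps-z-\lambda\ge\ell(-\beta')/\beta'$. Adding them and using $\alpha+\nu>0$ gives
\begin{equation}\label{sign}
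ps>0\qquad\text{a.e. on }E.
\end{equation}
It remains to prove that $|E|=0$. Assume the contrary.

\textbf{Step 2}: the perturbation.
Fix $\delta>0$ such that $E_\delta=\{\bar q^I\ge\delta,\ \bar q^P\ge\delta,\ |p|\le1/\delta\}$ has positive measure. Define on $Q$
\[
\kappa=\frac{\beta}{\max(\beta+\beta',\delta)},\qquad\eta_1=(1-\kappa)s,\qquad\eta_2=(1-\kappa)P_{[-1/\delta,1/\delta]}(p).
\]
On $E_\delta$ we have $\beta,\beta'\ge\delta$, so $\kappa=\beta/(\beta+\beta')\in(0,1)$ there. The functions $s$, $p$ and $z$ belong to $L^2(0,T;H^1(\O))$, and $\lambda$ does not depend on $x$. Hence $\kappa$, $\eta_1$ and $\eta_2$ are bounded, with spatial gradients in $L^1(Q)$.

Apply Lemma \ref{lem:stripes} to $E_\delta$ and $\mathcal F=\{1,\eta_1,\eta_2\}$. For a fixed $\varepsilon\in(0,\delta/2]$, set
\[
\bk_r=\varepsilon k_r\,\frac{\bm(\beta)-\bm(-\beta')}{\beta+\beta'}\quad\text{on }E',\qquad\bk_r=0\quad\text{elsewhere}.
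\]
Its components satisfy
\[
k_r^I-k_r^P=\varepsilon k_r,\qquad s\,k_r^P=-\varepsilon\eta_1k_r,\qquad p\,k_r^P=-\varepsilon\eta_2k_r.
\]
Since $|\varepsilon k_r|\le\delta$, relation \eqref{bary} and Lemma \ref{lem:stripes}(i) show that $\bar\bq+\bk_r\in\Rad$. We take $\varepsilon$ so small that $\mathcal J(\bar\bq+\bk_r)\ge\mathcal J(\bar\bq)$ for all $r$.

On $E'$ we have $H(\beta)=H(-\beta')$, so $\mathcal H(\bk_r)=0$. As $k_r$ has zero average at each time, the first integral in \eqref{expansion} vanishes. Thus
\begin{equation}\label{second}
\mathcal J(\bar\bq+\bk_r)-\mathcal J(\bar\bq)=\varepsilon\int_Q\eta_2k_re_r+{\rm Rem}_r,
\end{equation}
where $e_r$ and $w_r$ denote the increments of $s$ and $v$.

\textbf{Step 3}: the remainder is $o(r^2)$.
Set $\hat e_r=e_r/r$ and $\hat w_r=w_r/r$. By Lemma \ref{lem:stripes}(ii), the right-hand side of \eqref{stab} is $O(r)$. So $\hat e_r$ is bounded in $L^\infty(Q)\cap\mathcal W$, and $\hat w_r$ is bounded in $L^2(Q)^d$. Along a subsequence, $\hat e_r\to\hat e$ a.e.\ and weakly in $\mathcal W$, and $\hat w_r\wto\hat w$. Dividing \eqref{diff} by $r$ gives
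\begin{subequations}\label{scaled}
\begin{align}
&(\hat w_r,\nabla\varphi)=\varepsilon(G_r^1,\partial_1\varphi)-\varepsilon(f_r^1,\varphi),\label{scaled.p}\\
&\langle\Phi\partial_t\hat e_r,\varphi\rangle+\big(D\nabla\hat e_r-\hat e_rv-(s+e_r)\hat w_r,\nabla\varphi\big)+\big((\bar q^P+k_r^P)\hat e_r,\varphi\big)\notag\\
&\hspace{50mm}=-\varepsilon(G_r^{\eta_1},\partial_1\varphi)+\varepsilon(f_r^{\eta_1},\varphi).\label{scaled.s}
\end{align}
\end{subequations}
The functions $G_r^\eta$, $f_r^\eta$ and $k^P_r$ tend weakly to zero, and $e_r\to0$ uniformly. Also $\hat e_rv\to\hat ev$ in $L^2(Q)^d$ by dominated convergence, and the term $R$ in \eqref{darcy.lin} is $O(r^2)$ in $L^2(Q)^d$.

In the limit, $\hat w$ is therefore orthogonal to gradients, and $\mu(s)A^{-1}\hat w+\mu'(s)\hat eA^{-1}v$ is a gradient. This gives $\|\hat w\|\lesssim\|\hat ev\|$ for a.e.\ $t$. Moreover $\hat e(0)=0$ and
\[
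\langle\Phi\partial_t\hat e,\varphi\rangle+(D\nabla\hat e-\hat ev-s\hat w,\nabla\varphi)+(\bar q^P\hat e,\varphi)=0.
\]
Take $\varphi=\hat e$. Then \eqref{v.morrey}, \eqref{mult} and Gronwall's lemma give $\hat e=0$.

Thus $\hat e_r$ is uniformly bounded and tends to zero a.e. By dominated convergence, $\|\hat e_r\|_Q\to0$ and $\|\hat e_r(|\nabla p|+|\tilde v|)\|_Q\to0$. Estimate \eqref{rem} now shows that ${\rm Rem}_r=o(r^2)$.

\textbf{Step 4}: the leading term.
Along a further subsequence, $\psi_r\partial_1\hat e_r\wto\xi$ in $L^2(Q)$. For $i\ge2$ we have $\psi_r\partial_i\hat e_r=\partial_i(\psi_r\hat e_r)\wto0$. Hence $\psi_r(D\nabla\hat e_r)_1\wto D_{11}\xi$. Since $\psi_r^2\wto1/(8\pi^2)$ weakly-$*$, Lemma \ref{lem:stripes}(iii) gives
\[
\psi_rG_r^\eta\wto\frac{\eta\,\mathbf 1_{E'}}{8\pi^2}\qquad\text{for }\eta\in\mathcal F.
\]

For $\zeta\in C_c^\infty(Q)$, use in \eqref{scaled} the test function $\varphi_r=-r\phi_r\zeta/(4\pi^2)$ and integrate in time. Both $\varphi_r$ and $\partial_t\varphi_r$ are $O(r)$, and $\nabla\varphi_r=(\psi_r\zeta,0,\dots,0)+O(r)$. Equation \eqref{scaled.p} yields
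\[
\psi_r(\hat w_r)_1\wto\frac{\varepsilon\,\mathbf 1_{E'}}{8\pi^2}.
\]
In \eqref{scaled.s}, the time derivative, the zero-order terms, and the terms $\hat e_rv$ and $e_r\hat w_r$ disappear in the limit. What remains is
\[
D_{11}\xi=\frac{\varepsilon}{8\pi^2}(s-\eta_1)\mathbf 1_{E'}=\frac{\varepsilon}{8\pi^2}\,\kappa s\,\mathbf 1_{E'}.
\]
On the other hand, Lemma \ref{lem:stripes}(ii)--(iii) gives
\[
\frac1{r^2}\int_Q\eta_2k_re_r=-\int_QG_r^{\eta_2}\partial_1\hat e_r+\int_Qf_r^{\eta_2}\hat e_r\to-\int_{E'}\eta_2\,\xi.
\]
Inserting this in \eqref{second}, we obtain along the subsequence
\begin{equation}\label{gain}
\frac{\mathcal J(\bar\bq+\bk_r)-\mathcal J(\bar\bq)}{r^2}\to-\frac{\varepsilon^2}{8\pi^2}\int_{E'}\frac{\kappa(1-\kappa)\,ps}{D_{11}}.
\end{equation}
By \eqref{sign} this limit is negative, which contradicts the minimality of $\bar\bq$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:exist}]
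The set $\mathcal C$ is compact and convex, so $\Rad$ is weakly-$*$ sequentially compact. By Proposition \ref{prop:conv}, $\mathcal J$ is weakly-$*$ sequentially continuous. It thus has a minimiser, which is of the form $\bm(\bar u)$ by Theorem \ref{th:seg}. Since $J=\mathcal J\circ\bm$ on $\Uad$, this proves (i).

If $(u_n)$ is a minimising sequence, then a subsequence of $\bm(u_n)$ converges weakly-$*$ to a minimiser of $\mathcal J$. By Theorem \ref{th:seg}, the limit is $\bm(\bar u)$ for some solution $\bar u$. This means that $u_n^\pm\wto\bar u^\pm$ and $\ell(u_n)\wto\ell(\bar u)$. In particular $u_n\wto\bar u$ and $|u_n|\wto|\bar u|$. If $\alpha>0$, it follows that $\|u_n\|_Q\to\|\bar u\|_Q$, so the convergence is strong. This proves (ii).

By (i), $\bm(\bar u)$ minimises $\mathcal J$ for every solution $\bar u$. Lemma \ref{lem:min} then gives (iii).
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
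Let $u^*$ solve \eqref{model}, and let $u_m^*$ be its average on each space-time cell of the $m$-th grid. Averaging preserves the bounds and the zero average, so $u_m^*$ is admissible for \eqref{discrete}. Moreover $u^*_m\to u^*$ in $L^2(Q)$. Proposition \ref{prop:conv} gives
\[
\limsup_{m\to\infty}J_{\disc_m}(u_m)\le\lim_{m\to\infty}J_{\disc_m}(u_m^*)=\min_{\Uad}J.
\]

Every subsequence has a further subsequence along which $\bm(u_m)$ tends weakly-$*$ to some $\bar\bq\in\Rad$. Along it, Proposition \ref{prop:conv} gives $J_{\disc_m}(u_m)\to\mathcal J(\bar\bq)$. By Theorem \ref{th:exist}(i), $\mathcal J(\bar\bq)\ge\min_{\Uad}J$. The optimal values therefore converge, and $\bar\bq$ minimises $\mathcal J$. Theorem \ref{th:seg} shows that $\bar\bq=\bm(\bar u)$ for a solution $\bar u$.

The convergence of the controls follows as in the proof of Theorem \ref{th:exist}(ii). The convergence of the states, velocities and gradients follows from Proposition \ref{prop:conv}.
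\end{proof}

\end{document}
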